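# When nonparametric bias corrections terminate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth functional $T(F)$ has two analytic estimates of bias $O(n^{-p})$, obtained by truncating a power series $\sum n^{-i}T_i$ and a factorial series $\sum S_i/(n-1)_i$. We find all functionals for which these series terminate. On distributions with a given finite support, the factorial series stops after $p$ terms if and only if $T(F)$ is the mean of a function of the first $p$ observations and of the order in which the support points first appear. This class is larger than the polynomials of degree $p$ whenever there are three or more support points. The power series either stops after its first term or does not stop. Termination can be detected from finitely many terms: if the terms numbered $p$ to $6p$ vanish on an open set, so do all later terms, however large the support. So a $p$th order estimate with bias $o(n^{-6p})$ on an open set has exponentially small bias there. Under a continuity condition this extends to arbitrary distributions. There is no such bound for parametric families.

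**AMS Subject Classifications:** Primary 62G05; Secondary 41A36, 62G20.

**Keywords and Phrases:** Bias reduction; Conditional mean; Nonparametric; Size-biased order; Unbiased estimate; von Mises derivatives.

## 1 Introduction and summary

Let $\widehat F$ be the empirical distribution function (d.f.) of a random sample $X_1,\ldots,X_n$ from a d.f. $F$ on $R^s$. For a smooth functional $T$ one has an expansion $ET(\widehat F)\sim\sum_{r\ge0}n^{-r}C_rT(F)$, where $C_0T=T$. Withers and Nadarajah (2010) remove the bias term by term. They set

$$T_0=T,\qquad T_i=-\sum_{j=1}^iC_jT_{i-j},\tag{1.1}$$

and define $S_0,S_1,\ldots$ by the formal identity

$$\sum_{i\ge0}n^{-i}T_i=\sum_{i\ge0}S_i/(n-1)_i,\tag{1.2}$$

where $(t)_i=t(t-1)\cdots(t-i+1)$. Let $T_{np}$ and $S_{np}$ be the sums of the first $p$ terms on the two sides. Then $T_{np}(\widehat F)$ and $S_{np}(\widehat F)$ have bias $O(n^{-p})$. If $T$ is a polynomial in $F$ of degree $p$, the second series stops and $S_{np}(\widehat F)$ is unbiased.

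We ask for the converse. For which functionals do these series stop, and by how much can a $p$th order estimate exceed its nominal order if they do not?

By Halmos (1946), only polynomials have exactly unbiased estimates, and Withers and Nadarajah (2008) state that the series are infinite for all other functionals. However, an asymptotic series does not register an exponentially small bias. Conditional means and the Kaplan–Meier functional have natural estimates with such a bias (see Gill (1980) for the latter), and they are not polynomials.

Suppose that $F$ has $m$ support points. Let $\Sigma$ list them in the order in which they first occur in the infinite sequence $X_1,X_2,\ldots$. We show that $S_i\equiv0$ for all $i\ge p$ if and only if

$$T(F)=E\,\phi(X_1,\ldots,X_p,\Sigma)\tag{1.3}$$

for some function $\phi$. Omitting $\Sigma$ gives the polynomials of degree $p$. The series $\sum n^{-i}T_i$ stops if and only if $T(F)=E\,\phi(\Sigma)$, and then it has only one term. In both cases it is enough to assume that the terms with $p\le i\le6p$ vanish on an open set. This range does not depend on $m$, so it also gives a result for general $F$.

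The closest earlier results that we know concern $m=2$, where $ET(\widehat F)$ is a Bernstein polynomial. Bias $o(n^{-1})$ on an interval forces $T$ to be linear there (Bajšanski and Bojanić, 1964), and then the bias is exponentially small (Adell *et al.*, 2025). Jiao and Han (2020) bound the bias of the higher order Taylor corrections in this model. For $m=2$ the class (1.3) contains only polynomials.

Several of our tools come from elsewhere. The law of $\Sigma$ is that of Luce and Plackett; see Plackett (1975). Its probabilities are known to satisfy $C_1T=0$, since they give the order of extinction of alleles in the Wright–Fisher diffusion; see Baxter *et al.* (2007). The operators $W_k$ of Section 3 appear in Bergeron *et al.* (2008), who study their polynomial zeros. The estimate in Appendix B follows the method used for Fuchsian partial differential equations, as in Baouendi and Goulaouic (1973).

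Section 2 describes the class (1.3). Section 3 expresses $T_i$ and $S_i$ through one family of differential operators. Section 4 gives the main result, and Section 5 extends it to general d.f.s. Section 6 gives examples. Appendices A and B prove the key step, that the vanishing of finitely many terms forces $T$ to be rational.

## 2 Order of first appearance and notation

Let $I$ be a finite set and let $x=(x_i,\ i\in I)$ have positive components. For $A\subset I$ set $x_A=\sum_{i\in A}x_i$, $A^c=I\setminus A$ and $|x|=x_I$. For a multi-index $\alpha$ set

$$(t)_{k,h}=t(t-h)\cdots(t-(k-1)h),\qquad (x)_{\alpha,h}=\prod_i(x_i)_{\alpha_i,h}.$$

We omit $h$ when $h=1$.

For an ordering $\sigma=(\sigma_1,\ldots,\sigma_k)$ of a subset of $I$, set

$$\theta_\sigma(x)=\prod_{j=1}^k\frac{x_{\sigma_j}}{x_{\sigma_j}+\cdots+x_{\sigma_k}},$$

an empty product being 1. This is the probability that independent exponential clocks with rates $x_{\sigma_1},\ldots,x_{\sigma_k}$ ring in the order $\sigma$.

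For an integer $q\ge0$, let $\mathcal P_q(I)$ be the real span of the functions

$$x^\alpha\theta_\sigma(x),\qquad |\alpha|=q,\quad \sigma\text{ an ordering of }\{i\in I:\alpha_i=0\}.\tag{2.1}$$

For $q<0$ set $\mathcal P_q(I)=\{0\}$. The probability of any event determined by the order of the clocks in $A$ lies in $\mathcal P_0(A)$. So, for disjoint $A$ and $A'$, and for $a\in A$,

$$\mathcal P_q(A)\,\mathcal P_{q'}(A')\subset\mathcal P_{q+q'}(A\cup A'),\qquad x_A^{-1}\mathcal P_1(A\setminus\{a\})\subset\mathcal P_0(A).\tag{2.2}$$

The first inclusion holds because disjoint sets of clocks are independent. For the second, $x_i\theta_\sigma/x_A$ is the probability that $i$ rings first in $A$ and that the clocks in $A\setminus\{a,i\}$ ring in the order $\sigma$.

Now label the support of $F$ by $I=\{1,\ldots,m\}$, with masses $\pi_i>0$. Fix values of $X_1,\ldots,X_p$ with multiplicities $\alpha$. The probability of observing these values, and then meeting the other support points in the order $\sigma$, is $\pi^\alpha\theta_\sigma(\pi)$. So the functionals (1.3) are exactly the restrictions of $\mathcal P_p(I)$ to $|x|=1$. The cases $p=0$ and $p=1$ give the same class, since $\Sigma$ determines $X_1$.

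**Note 2.1** The functions (2.1) are linearly independent. Given a linear relation, take a minimal set $A$ among the supports of the $\alpha$ that occur, and an ordering $\tau$ of $A^c$. Put $x_{\tau_j}=\varepsilon^j$ and let $\varepsilon\to0$. Only the terms with support $A$ and $\sigma=\tau$ survive, so their coefficients vanish. Hence for $p\ge1$ the class (1.3) has dimension

$$m!\sum_{a=1}^{\min(m,p)}\binom{p-1}{a-1}\frac1{a!}.$$

For $p=1$ this is $m!$, compared with $m$ for the linear functionals.

## 3 Expansions for bias

Let $\Omega$ be a connected open subset of the simplex $\{\pi_i>0,\ |\pi|=1\}$, and let $T$ be infinitely differentiable on $\Omega$. Let $N=(N_1,\ldots,N_m)$ be the sample counts and $\widehat\pi=N/n$. In statements about bias we assume that $T_0,\ldots,T_{p-1}$ are bounded on $\Omega$, as can be arranged by shrinking $\Omega$. We set each estimate to zero when $\widehat\pi\notin\Omega$. For $\pi\in\Omega$ this event has exponentially small probability.

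Taylor's theorem gives the expansion of $ET(\widehat F)$, with $C_r$ a linear differential operator of order at most $2r$. For polynomial $T$, defined on the whole simplex, the expansion is finite and exact. With $h=n^{-1}$ and $C(h)=\sum h^rC_r$, definitions (1.1) and (1.2) become

$$C(h)^{-1}T=\sum_{i\ge0}h^iT_i=\sum_{i\ge0}h^iS_i\Big/\prod_{l=1}^i(1-lh).\tag{3.1}$$

All series in $h$ are formal. The expansion of the bias of $T_{np}(\widehat F)$ or $S_{np}(\widehat F)$ is $-C(h)$ applied to the omitted terms of the corresponding series. So the bias is $o(n^{-r})$ at every point of $\Omega$ if and only if the terms with $p\le i\le r$ vanish on $\Omega$.

It is easier to work with homogeneous functions of $x$. Set

$$W_k^A=\sum_{i\in A}x_i\partial_i^k,\qquad W_k=W_k^I,\qquad \partial_i=\partial/\partial x_i.$$

Thus $W_1f=qf$ means that $f$ is homogeneous of degree $q$. Define $U_h=\sum_{r\ge0}h^rU_r$ by

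$$U_he^{\xi\cdot x}=e^{\eta\cdot x},\qquad \eta_i=h^{-1}\log(1+h\xi_i).$$

Then $U_0=1$, and $U_r$ is a differential operator with polynomial coefficients that lowers degrees by $r$. Also $U_h=U_h^AU_h^{A^c}$, where $U_h^A$ is the same operator in the variables of $A$ alone.

**Lemma 3.1** *We have*

$$x_iU_h=U_h\,x_i(1+h\partial_i),\qquad J_hU_h=U_hW_1,\qquad W_1U_h=U_hH_h,\tag{3.2}$$

*where*

$$J_h=\sum_{k\ge1}\frac{(-h)^{k-1}}{k!}W_k,\qquad H_h=W_1+\sum_{k\ge2}\frac{(-1)^kh^{k-1}}{k(k-1)}W_k.$$

**Proof:** It is enough to apply both sides to $e^{\xi\cdot x}$. Differentiating the definition of $U_h$ in $\xi_i$ gives

$$U_h\,x_iv(\partial_i)e^{\xi\cdot x}=x_iv(\xi_i)(1+h\xi_i)^{-1}e^{\eta\cdot x}.$$

Take $v(t)$ equal to $1+ht$, to $t$, and to $h^{-1}(1+ht)\log(1+ht)$ in turn. For the second identity use $h^{-1}(1-e^{-h\eta_i})=\xi_i/(1+h\xi_i)$. $\square$

The first identity shows that

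$$U_h(x_Af)=(x_A-qh)U_hf\quad\text{if }W_1^Af=qf.\tag{3.3}$$

It follows that the functions (2.1) satisfy

$$U_h(x^\alpha\theta_\sigma)=(x)_{\alpha,h}\,\theta_\sigma.\tag{3.4}$$

Indeed, (3.3) with $A=\{i\}$ reduces this to $U_h\theta_\sigma=\theta_\sigma$. If $\sigma$ orders $A$, then $x_A\theta_\sigma=x_{\sigma_1}\theta_{(\sigma_2,\ldots,\sigma_k)}$, so that equation follows from (3.3) by induction on $k$. In particular, $U_r$ annihilates $\mathcal P_q(I)$ for $r\ge\max(q,1)$.

Since $U_jW_1=(W_1+j)U_j$, the second identity in (3.2) gives

$$jU_j=\sum_{k=2}^{j+1}\frac{(-1)^{k-1}}{k!}W_kU_{j-k+1}.\tag{3.5}$$

**Lemma 3.2** *If $f(x)=|x|^qT(x/|x|)$ for an integer $q\ge0$, then $U_hf=(1)_{q,h}\,C(h)^{-1}T$ on $\Omega$.*

**Proof:** By (3.3) with $A=I$, we may take $q=0$. Each coefficient on either side is a linear differential operator applied to $T$, so we may take $T=\pi^\alpha$. Then (3.3) and (3.4) give $U_hf=(\pi)_{\alpha,h}/(1)_{|\alpha|,h}$ on the simplex. The multinomial formula $E(N)_\alpha=(n)_{|\alpha|}\pi^\alpha$ now says that $C(h)U_hf=T$. $\square$

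For $q=0$ the lemma gives $T_i=U_if$. For $q=p\ge1$ it gives

$$U_hf=\sum_{i<p}h^iS_i\prod_{l=i+1}^{p-1}(1-lh)+\sum_{i\ge p}h^iS_i\Big/\prod_{l=p}^{i}(1-lh).\tag{3.6}$$

The first sum has degree less than $p$ in $h$. So $S_p=\cdots=S_r=0$ on $\Omega$ if and only if $U_pf=\cdots=U_rf=0$ on the cone over $\Omega$.

## 4 Estimates of exponentially small bias

**Theorem 4.1** *For $p\ge1$ the following are equivalent.*

*(a) The bias of $S_{np}(\widehat F)$ is $o(n^{-6p})$ at each point of $\Omega$.*

*(b) $S_i=0$ on $\Omega$ for $p\le i\le6p$.*

*(c) $T$ has the form (1.3) on $\Omega$.*

*(d) $S_i=0$ on $\Omega$ for all $i\ge p$.*

*(e) At each point of $\Omega$, the bias of $S_{np}(\widehat F)$ is $O(e^{-cn})$ for some $c>0$.*

*The same holds with $T_{np}$ and $T_i$ in place of $S_{np}$ and $S_i$, provided that in (c) $\phi$ depends on $\Sigma$ alone. In that case $T_i=0$ on $\Omega$ for every $i\ge1$.*

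Both parts come from one result on the operators $U_r$.

**Proposition 4.1** *Let $p\ge1$ and $q\le p$ be integers. Let $f$ be real and infinitely differentiable on a connected open cone in the positive orthant, with*

$$W_1f=qf,\qquad U_rf=0\quad\text{for }p\le r\le6p.\tag{4.1}$$

*Then $f\in\mathcal P_q(I)$.*

Its proof uses the following lemma, which is proved in Appendices A and B.

**Lemma 4.1** *Under (4.1), $f\prod_{A\ne\emptyset}x_A$ is a polynomial. Let $a\in A$ and $B=A\setminus\{a\}$. The residue $R$ of $f$ at $x_A=0$, with $f$ regarded as a function of $x_a$, satisfies $(W_1^B-1)^pR=0$.*

**Proof of Proposition 4.1:** We use induction on the size of $I$, for fixed $p$ and all $q\le p$. The case $I=\emptyset$ is trivial. When we apply the induction hypothesis to a rational function, we do so on a cone free of its poles.

Fix $a\in I$ and put $y=(x_i,\ i\ne a)$. By Lemma 4.1, $f$ has a partial fraction expansion

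$$f=\sum_{k=0}^{k_0}x_a^kf_k(y)+\sum_{A\ni a}R_A(y)/x_A,$$

where $f_k$ and $R_A$ are rational and homogeneous, of degrees $q-k$ and $q+1$.

Put $B=A\setminus\{a\}$. If a rational function $R$ satisfies $(W_1^B-1)^2R=0$, then multiplying the variables of $B$ by $t$ changes $R$ into $tR+t\log t\,(W_1^B-1)R$. This is rational in $t$, so $(W_1^B-1)R=0$. Applying this repeatedly to the equation of Lemma 4.1 gives

$$W_1^BR_A=R_A,\qquad\text{and hence}\qquad W_1^{A^c}R_A=qR_A.$$

In particular $W_1^A(R_A/x_A)=0$. So by (3.3),

$$U_hf=\sum_k(x_a)_{k,h}U_hf_k+\sum_{A\ni a}(U_hR_A)/x_A.\tag{4.2}$$

Partial fraction expansions are unique. So for $p\le r\le6p$ the coefficient of $h^r$ vanishes in each $U_hR_A$, and in the first sum of (4.2).

*The poles.* We have $U_rR_A=\sum_jU_j^BU_{r-j}^{A^c}R_A$. The $j$th term has degree $1-j$ in the variables of $B$, so each term vanishes. Taking $j=r$ and $j=0$ gives

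$$U_r^BR_A=U_r^{A^c}R_A=0\quad\text{for }p\le r\le6p.$$

By induction, $R_A$ lies in $\mathcal P_1(B)$ for generic fixed values of the variables of $A^c$, and in $\mathcal P_q(A^c)$ for generic fixed values of those of $B$. Expand $R_A$ in a basis of $\mathcal P_1(B)$. The coefficients are linear combinations of finitely many sections of $R_A$ with the variables of $B$ fixed, so they lie in $\mathcal P_q(A^c)$. By (2.2), $R_A/x_A\in\mathcal P_q(I)$.

*The polynomial part.* The coefficient of $x_a^{k_0}$ in the first sum of (4.2) is $U_hf_{k_0}$. So by induction $f_{k_0}\in\mathcal P_{q-k_0}(I\setminus\{a\})$, and by (2.2) $x_a^{k_0}f_{k_0}\in\mathcal P_q(I)$. Since $q\le p$, (3.4) shows that subtracting this term preserves (4.1). Repeating the step removes the whole polynomial part. $\square$

**Proof of Theorem 4.1:** Section 3 showed that (a) and (b) are equivalent. Clearly (d) implies (b), and (e) implies (a).

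Put $f=|x|^pT(x/|x|)$. By (3.6), (b) gives (4.1) with $q=p$. So Proposition 4.1 gives (c). Conversely, (c) says that $f\in\mathcal P_p(I)$, and then (3.4) and (3.6) give (d).

It remains to derive (e) from (c). Set $Y=\phi(X_1,\ldots,X_p,\Sigma)$ and write $f=\sum c_{\alpha\sigma}x^\alpha\theta_\sigma$. If $n\ge p$ and $\widehat\pi\in\Omega$, then (3.4) and (3.6) give

$$S_{np}(\widehat F)=\sum c_{\alpha\sigma}\frac{(N)_\alpha}{(n)_p}\,\theta_\sigma(N)=E(Y\mid N).\tag{4.3}$$

To see the second equality, note that all $N_i\ge1$, so the sample determines $\Sigma$. Given $N$, the sample is in uniformly random order. It begins with a given string of multiplicities $\alpha$ with probability $(N)_\alpha/(n)_p$. The other support points then appear in the order $\sigma$ with probability $\theta_\sigma(N)$.

Since $EY=T(F)$, the bias is at most $\max|\phi|\,P(\widehat\pi\notin\Omega)$ in absolute value. This proves (e).

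For the power series put $f=T(x/|x|)$, so that $T_i=U_if$. If $T_p=\cdots=T_{6p}=0$, Proposition 4.1 with $q=0$ gives $f\in\mathcal P_0(I)$. Conversely, if $f\in\mathcal P_0(I)$, then $T_i=0$ for all $i\ge1$ by (3.4). So $T_{np}=T=S_{n1}$, and the case $p=1$ above gives the exponential bound. $\square$

**Note 4.1** We do not know the smallest number that can replace $6p$. For $m\ge3$ it is at least $p+1$. The reason is that $S_p=0$ is a single elliptic equation with analytic coefficients in $m-1\ge2$ variables. Its local solutions form an infinite-dimensional space, whereas the class (1.3) has finite dimension.

For $p=1$ the value $p+1$ is enough. By (3.5), $U_1f=U_2f=0$ gives $W_2f=W_3f=0$. The relation $[W_2,W_k]=(2-k)W_{k+1}$, used in the same way by Bergeron *et al.* (2008), then gives $W_kf=0$ for all $k\ge2$. So $U_rf=0$ for all $r\ge1$.

**Note 4.2** For $k$ independent samples, the coefficients $S_{i_1\cdots i_k}$ of Withers and Nadarajah (2008) are obtained by applying the one sample operators to each argument of $T(F_1,\ldots,F_k)$. Suppose that each $F_a$ has finite support and ranges over a connected open set. Apply Theorem 4.1 to one argument at a time, and expand in a basis as in the proof of Proposition 4.1. It follows that the multiple series is finite if and only if $T$ is a finite sum of products of functionals (1.3), one for each sample.

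## 5 General distributions

Let $F$ now be any d.f. on $R^s$. Write $\|\cdot\|$ for the supremum norm, and let $\mathcal U=\{G:\|G-F\|<\rho\}$. We assume the following.

- On each finite support, $T$ is an infinitely differentiable function of the positive masses within $\mathcal U$. So $S_i(G)$ is defined for every finitely supported $G\in\mathcal U$.
- $S_0=T,S_1,\ldots,S_{p-1}$ extend to bounded continuous functionals on $\mathcal U$.
- The estimate $S_{np}(\widehat F)$, taken as zero when $\widehat F\notin\mathcal U$, is measurable.

**Theorem 5.1** *If $S_{np}(\widehat F)$ has bias $o(n^{-6p})$ under every finitely supported d.f. in $\mathcal U$, then under $F$*

$$ES_{np}(\widehat F)-T(F)=O(e^{-n\rho^2}).$$

**Proof:** We show that the estimates nearly form a reverse martingale, as U-statistics do exactly.

Fix a finite support, and let $G_x$ have masses $x/|x|$ on it. The masses with $G_x\in\mathcal U$ form a convex open set. By Theorem 4.1, $f=|x|^pT(G_x)$ lies in $\mathcal P_p(I)$ there. So $V_h=U_hf$ is a rational function of $(x,h)$. By (3.6) and homogeneity,

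$$V_h(x)=\sum_{i<p}h^iS_i(G_x)\,|x|\prod_{l=i+1}^{p-1}(|x|-lh)\quad\text{if }G_x\in\mathcal U.\tag{5.1}$$

By (3.2), $J_hV_h=pV_h$. This is the Taylor expansion in $h$ of the identity of rational functions

$$\sum_ix_iV_h(x-he_i)=(|x|-ph)V_h(x),\tag{5.2}$$

where $e_i$ is the $i$th unit vector.

Let $n>\max(p,1/\rho)$ and suppose that $\|\widehat F-F\|<\rho-1/n$. Deleting one observation moves $\widehat F$ by at most $1/n$, so the resulting d.f. lies in $\mathcal U$, as does the segment joining it to $\widehat F$. Apply (5.2) on the support of $\widehat F$ with $x=N$, and let $h\uparrow1$.

Write $Y_n=S_{np}(\widehat F)$, and let $Y_{n-1}^{(j)}$ be the estimate computed without $X_j$. By (5.1) and the continuity of the $S_i$,

$$(n-1)_p\sum_{j=1}^nY_{n-1}^{(j)}=(n-p)(n)_pY_n.$$

That is, $Y_n$ is the average of the $Y_{n-1}^{(j)}$.

The estimates are uniformly bounded, say by $b$, so

$$|EY_n-EY_{n-1}|\le2b\,P(\|\widehat F-F\|\ge\rho-1/n).$$

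By Kiefer (1961), $P(\|\widehat F-F\|\ge t)\le c_se^{-nt^2}$ for a constant $c_s$. So the right side is $O(e^{-n\rho^2})$. Finally, $EY_n\to T(F)$ by boundedness and continuity. Summing the differences gives the result. $\square$

The theorem also holds for $T_{np}(\widehat F)$, with $T_i$ in place of $S_i$ in the assumptions. For then Theorem 4.1 gives $T_{np}(\widehat F)=T(\widehat F)$, and the case $p=1$ applies.

**Note 5.1** The hypothesis must include d.f.s with atoms. For an integer $r\ge1$, the natural estimate of $T(F)=\sum_zF(\{z\})^{r+1}$ has bias exactly $n^{-r}$ under every continuous $F$.

## 6 Examples

In Examples 6.1 to 6.4, $F$ has finite support.

**Example 6.1** Suppose $T(F)=E\{r(X)\mid X\in A\}$. This is the mean of $r$ at the first member of $\Sigma$ that lies in $A$. So $T_i=S_i=0$ for all $i\ge1$.

Example 5.18 of Withers and Nadarajah (2010) gives nonzero corrections for this functional, and these should be deleted. That calculation takes $\int_A(r-\mu_1)\,dF$ to be zero, where $\mu_1=\int_Ar\,dF$. Its value is $\mu_1\{1-F(A)\}$.

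**Example 6.2** Let $D_j\subset R_j$ be sets with $R_{j+1}\subset R_j\setminus D_j$, and let

$$T(F)=\prod_j\{1-F(D_j)/F(R_j)\}.$$

With deaths $D_j$ and risk sets $R_j$, this is the Kaplan–Meier functional. The order of a set of exponential clocks is independent of their minimum. So $T(F)$ is the probability that, for every $j$, the first observation in $R_j$ is not in $D_j$. Again all corrections vanish. Theorem 4.1 shows that every functional needing no correction has such a description in terms of $\Sigma$.

**Example 6.3** For disjoint $A$ and $B$, let $T(F)=F(A)^pE\{r(X)\mid X\in B\}$. This has the form (1.3), and is not a polynomial if $r$ is nonconstant on $B$. By (4.3),

$$S_{np}(\widehat F)=\bar r_B\,(N_A)_p/(n)_p,$$

where $N_A$ is the number of observations in $A$ and $\bar r_B$ is the average of $r$ over those in $B$. So there are nonpolynomial functionals whose factorial series stops at any prescribed order.

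**Example 6.4** A functional of the form (1.3) is rational in $\pi$, is bounded on the simplex, and has at most simple poles. For $m\ge2$ the standard deviation is not rational. For $0<F(A)<1$ the return time $1/F(A)$ is unbounded. The conditional variance given $X\in A$ has a double pole if $0<F(A)<1$ and $A$ contains two support points. So for each of these functionals and every $p$, the bias of either $p$th order estimate fails to be $o(n^{-6p})$ on a dense set of d.f.s.

**Example 6.5** This example shows that the parametric corrections of Withers (1987) admit no bound that is free of the dimension. Take $k$ independent exponential samples of size $n$, with means $\mu_a$. Let $t(\mu)=\prod_a\mu_a^{z_a}$ for complex $z_a$. For large $n$, substituting the sample means gives

$$\frac{E\,t(\widehat\mu)}{t(\mu)}=\prod_{a=1}^k\frac{\Gamma(n+z_a)}{n^{z_a}\Gamma(n)}\sim\exp\sum_{r\ge1}n^{-r}\sum_{a=1}^k\beta_r(z_a).$$

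By Stirling's series, $\beta_r$ is a polynomial of degree exactly $r+1$. The first $k$ power sums of $k$ complex numbers can be chosen freely. So we can make $\sum_a\beta_r(z_a)$ equal to 0 for $r<k-1$ and to 1 for $r=k-1$. The maximum likelihood estimate of $\operatorname{Re}t(\mu)$ then has bias

$$n^{1-k}\operatorname{Re}t(\mu)+O(n^{-k}).$$

Thus every power of $n^{-1}$ occurs as the leading order.

## Appendix A

Here we show that a solution $f$ of (4.1) continues analytically along every path in

$$\mathcal X=\{x\in\mathbb C^I:\ x_A\ne0\text{ for all }A\ne\emptyset\}.$$

Let $\mathcal I$ be the left ideal of differential operators with polynomial coefficients that annihilate $f$. Let $\mathcal J\subset\mathbb C[x,\xi]$ be the ideal generated by their principal symbols. We use the theorem of Gabber (1981) that *the radical of such an ideal $\mathcal J$ is closed under the Poisson bracket*. The symbol of $W_k$ is $\omega_k=\sum_ix_i\xi_i^k$, and $\{\omega_2,\omega_k\}=(2-k)\omega_{k+1}$.

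Since $U_jf$ has degree $q-j$, (4.1) gives $\prod_{j=0}^{p-1}(W_1-q+j)\,U_hf=O(h^{6p+1})$. So by (3.2),

$$\prod_{j=0}^{p-1}(H_h-q+j)\,f=O(h^{6p+1}).$$

The coefficient of $h^r$ in this product of operators has order at most $p+r$. Its symbol of that order is the coefficient of $h^r$ in

$$(\omega_1+h\omega_2/2-h^2\omega_3/6+\cdots)^p.$$

At any zero of $\mathcal J$ this series is therefore $O(h^{6p+1})$, so $\omega_1=\omega_2=\omega_3=0$ there. By the Nullstellensatz and Gabber's theorem, every $\omega_k$ with $k\ge1$ vanishes at the zeros of $\mathcal J$.

Suppose that $(x,\xi)$ is such a zero and $\xi\ne0$. Group the indices by the distinct nonzero values $c$ of $\xi_i$. By the Vandermonde determinant, $x_A=0$ for each group $A=\{i:\xi_i=c\}$. So for $x^0\in\mathcal X$, the only zero of $\mathcal J$ above $x^0$ is $\xi=0$.

By the Nullstellensatz again, there is an $L$ such that each monomial in $\xi$ of degree $L$ is the value at $x^0$ of the principal symbol of a member of $\mathcal I$. These symbols remain independent on a complex ball about $x^0$. There we can solve for the derivatives of order $L$ of any solution of $\mathcal I$. The vector $Y$ of its derivatives of lower order thus satisfies a system $\partial_iY=M_i(x)Y$, with the matrices $M_i$ holomorphic on the ball.

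Integrate this system along the segments from a point of the ball near which the solution is given. This extends any local solution, real smooth or holomorphic, to a holomorphic function on the ball. The extension is still annihilated by $\mathcal I$, and it is determined by one value of $Y$. So the local solutions of $\mathcal I$ form a finite-dimensional space, and they continue along all paths in $\mathcal X$.

## Appendix B

Here we complete the proof of Lemma 4.1. Fix $A$, $a\in A$ and $B=A\setminus\{a\}$. Take a point that lies on the hyperplane $x_A=0$ and on no other hyperplane $x_{A'}=0$. Near it use the coordinates $w=x_A$ and $y=(x_i,\ i\ne a)$.

We work on the product of a small punctured disc in $w$ and a small polydisc in $y$. In Steps 1 to 4, $f$ denotes any solution of $\mathcal I$ there, possibly many-valued, and $V_j=U_jf$. Put $D=\partial/\partial w$, and let $W_k^B$ and $W_k^{A^c}$ act on $y$ with $w$ fixed.

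**Step 1: a system of equations.** We have $x_a=w-x_B$ and $\partial_a=D$, while $\partial_i=D+\partial/\partial y_i$ for $i\in B$. So

$$W_k=(wD+kW_1^B)D^{k-1}+\sum_{l=1}^{k-1}\binom k{l+1}W_{l+1}^BD^{k-1-l}+W_k^{A^c}.\tag{B.1}$$

By (3.5) and (4.1),

$$\sum_{i=0}^{p-1}(-1)^i(r)_iW_{r-i}V_i=0\quad\text{for }p+1\le r\le6p+1.\tag{B.2}$$

Let $K$ be $p+1$ or $3p+1$, and put $M=2K-1$. For $K\le r\le M$, apply $D^{M-r}$ to (B.2). Using (B.1) and $wD^k=D^kw-kD^{k-1}$, we obtain

$$\begin{aligned}\sum_{i=0}^{p-1}(-1)^i\Big\{&(r)_iD^{M-i}w+(r)_{i+1}(W_1^B-1)D^{M-1-i}\\&+\sum_{l=1}^{r-i-1}\frac{(r)_{i+l+1}}{(l+1)!}W_{l+1}^BD^{M-1-i-l}+(r)_iW_{r-i}^{A^c}D^{M-r}\Big\}V_i=0.\end{aligned}$$

There are $K$ values of $r$. So for each $0\le j\le p$ we can choose constants $c_r$ with

$$\sum_rc_r(r)_t=(-1)^j\delta_{tj}\quad\text{for }0\le t<K.$$

This combination of the equations gives

$$D^{M-j}\{wV_j-(W_1^B-1)V_{j-1}\}=\sum_{i=0}^{p-1}\ \sum_{l=1}^{M-1-i}L_{jil}D^{M-1-i-l}V_i,\tag{B.3}$$

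where $V_{-1}=V_p=0$. Each $L_{jil}$ is a differential operator in $y$ alone, of order at most $l+1$, with polynomial coefficients. Moreover,

$$L_{0il}=0\quad\text{for }l<K-1-i.\tag{B.4}$$

Indeed, when $j=0$ the terms in $W_{l+1}^B$ cancel unless $i+l+1\ge K$, and the terms in $W_{r-i}^{A^c}$ have $l=r-i-1\ge K-1-i$.

Say that a term in $w^\nu$ or $w^\nu\log w$ of $V_j$ has *level* $\nu+j$. A term of level $\mu$ contributes to the exponent $\mu-M+1$ on the left of (B.3). On the right it contributes to the exponents $\mu+l-M+1$, with $l\ge1$.

**Step 2: terms of low level vanish.** Take $K=p+1$. Suppose that $f$ is a power $w^\nu$ times a single-valued function. Then there are Laurent expansions

$$V_j=\sum_{\mu\in\nu+\mathbb Z}a_{j,\mu}(y)w^{\mu-j}.$$

Let $\mu_0\in\nu+\mathbb Z$ be either a noninteger or an integer $\le-2$. We claim that $a_{j,\mu_0}=0$ for all $j$.

For $\mu=\mu_0,\mu_0-1,\ldots$ we have $(\mu-j+1)_{M-j}\ne0$. So (B.3) gives

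$$a_{j,\mu}-(W_1^B-1)a_{j-1,\mu}=\sum_{i,l}\frac{(\mu-i-l)_{M-1-i-l}}{(\mu-j+1)_{M-j}}\,L_{jil}\,a_{i,\mu-l}.\tag{B.5}$$

Put $\langle\mu\rangle=1+|\mu|$. The fraction in (B.5) is $O(\langle\mu\rangle^{j-i-l-1})$. Let $u_\mu$ be the vector with components $\langle\mu\rangle^{-j}a_{j,\mu}$, $0\le j<p$. In terms of $u$, the operator $W_1^B-1$ carries a factor $\langle\mu\rangle^{-1}$, and $L_{jil}$ carries a factor $O(\langle\mu\rangle^{-l-1})$. Solving successively for $j=0,\ldots,p-1$ gives

$$u_\mu=\sum_{l=1}^{M-1}\ \sum_{|\beta|\le t}b_{\mu l\beta}(y)\,\langle\mu\rangle^{-|\beta|}\partial_y^\beta u_{\mu-l},\qquad t=M+p,$$

where the matrices $b_{\mu l\beta}$ are bounded on the polydisc, uniformly in $\mu$.

Write $\|\cdot\|_\rho$ for the supremum over the polydisc of radius $\rho$. For $\rho$ at most a fixed small $\rho_0$, Cauchy's inequalities give

$$\|u_\mu\|_{\rho-\varepsilon}\le c\,\{1+(\varepsilon\langle\mu\rangle)^{-1}\}^t\max_{1\le l<M}\|u_{\mu-l}\|_\rho.$$

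Apply this $n$ times, starting from $\mu_0$, with $\varepsilon=\rho_0/(2n)$. At the $k$th application $\langle\mu\rangle$ is at least a constant multiple of $k$. Since $\prod_{k=1}^n(n/k)\le e^n$, there is a constant $c_1$, independent of $n$, such that

$$\|u_{\mu_0}\|_{\rho_0/2}\le c_1^n\sup_{l\ge n}\|u_{\mu_0-l}\|_{\rho_0}.$$

The Laurent series converge for arbitrarily small $w\ne0$. So the supremum is $O(\delta^n)$ for every $\delta>0$. Letting $n\to\infty$ proves the claim.

It follows that $f=0$ if $\nu$ is not an integer. If $f$ is single-valued, then all levels are at least $-1$, so $f$ has at most a simple pole at $w=0$.

**Step 3: there are no logarithms.** Continuation once around $w=0$ is a linear map on the finite-dimensional space of solutions. By Step 2 its only eigenvalue is 1. If it is not the identity, there is a solution

$$f=f_0+g\log w,$$

where $f_0$ and $g$ are single-valued and $g$ is a nonzero solution.

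The coefficient of $\log w$ in $V_j$ is $U_jg$, whose levels are at least $-1$. So the logarithmic terms do not affect (B.5) for $\mu\le-2$, and the argument of Step 2 applies to the remaining terms. Hence all levels for $f$ are at least $-1$. In particular, $wf_0$ is holomorphic.

Let $g_\mu(y)w^\mu$ be the lowest nonzero term of $g$, so that $\mu\ge-1$. There are two cases.

Suppose first that $\mu\le2p-1$. Apply (B.3) to $f$ with $j=0$ and $K=3p+1$. The left side is $D^M(wf)$. Its lowest term is $g_\mu D^M(w^{\mu+1}\log w)$, which is a nonzero multiple of $g_\mu w^{\mu-M+1}$. By (B.4), only $l\ge2p+1$ occurs on the right. So all exponents on the right are at least $2p-M+1$, a contradiction.

Suppose next that $\mu\ge2p$. By (B.1), $W_k$ lowers exponents by at most $k-1$. So by (3.5), $U_j$ lowers them by at most $j$, and all levels for $g$ are at least $\mu$. Apply (B.3) to $g$ with $j=0$ and $K=p+1$. The lowest term on the left is $(\mu+1)_Mg_\mu w^{\mu-M+1}$, which is nonzero because $\mu+1\ge M=2p+1$. All exponents on the right are larger, again a contradiction.

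So every solution is single-valued near the chosen point, with at most a simple pole on $w=0$.

**Step 4: the residue.** Put $R=a_{0,-1}$, the residue of $f$. There are no terms of level below $-1$. For $1\le j\le p$ we have $(-j)_{M-j}\ne0$, so (B.3) at level $-1$ gives

$$a_{j,-1}=(W_1^B-1)a_{j-1,-1}.$$

Since $V_p=0$, it follows that $(W_1^B-1)^pR=0$.

**Step 5: conclusion.** The fundamental group of $\mathcal X$ is generated by loops that run to a general point of one hyperplane, circle it, and return. By Step 3 these act trivially on the solutions. So the function $f$ of (4.1) extends to a single-valued holomorphic function on $\mathcal X$.

By Step 2, $f\prod_Ax_A$ is holomorphic except possibly where two hyperplanes meet. That set has codimension two, so the function is entire by Hartogs' theorem. It is homogeneous, and is therefore a polynomial. Together with Step 4, this proves Lemma 4.1. $\square$
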